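\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}{\mathcal{K}^{\mathrm{c}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\big\|#1\big\|_{\mathrm{TV}}}

\title{Fast Mixing of DART without Conductance}
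\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Labels: \textit{Markov Chain Monte Carlo, Surrogates, Minorisation, Poincar\'e Inequality}

\begin{abstract}
\noindent
Kutri and Scheichl showed that their gradient-free sampler, Delayed
Acceptance with Regularisation and Tempering (DART), mixes from a warm
start in $\mc{O}(\kappa\max\{\kappa,d\})$ steps when the target on $\R^d$
is strongly log-concave with condition number $\kappa$. We give a short
proof of the full theorem, including the case of proposals generated by a
root chain of finite length. A first-order Taylor expansion shows that, on
the bulk of the target, a DART step with exact proposals dominates a fixed
multiple of a Gaussian measure. Gaussian smoothing turns this into
geometric decay of variance. Beyond basic analysis, the only result we
quote is the classical Poincar\'e inequality for strongly log-concave
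measures. The argument needs neither a lazy chain nor an acceptance rate
close to one.
\end{abstract}

\section{Motivation}\label{sec:motivation}

Suppose that samples are wanted from a probability measure $\Pi$ on $\R^d$
whose density is
\[
  \pi(x)\propto e^{-f(x)},
\]
and that $f$ is costly to evaluate but has a cheap approximation $g$.
Surrogate transition and delayed acceptance methods \cite{Liu01,CF05} use
$g$ to generate or screen moves, and call on $f$ only to accept or reject
them. The DART method of Kutri and Scheichl \cite{KS26} tempers the
surrogate density and localises it around the current state. Their main
result, \cite[Theorem~3.4]{KS26}, bounds the mixing time of DART for
strongly log-concave targets. For $d\ge\kappa$ the bound agrees with the
one proved in \cite{DCWY19} for the Metropolis-adjusted Langevin algorithm
(MALA).

The proof in \cite{KS26}, which is the only one we know of, proceeds by
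conductance. It combines the $s$-conductance theorem of Lov\'asz and
Simonovits \cite{LS93} with an isoperimetric conductance bound from
\cite{DCWY19}. To apply these, one has to show that proposals from nearby
states overlap and that most proposals are accepted. Both tasks involve a
ratio of intractable normalisation constants, and both are handled with
Harg\'e's convex domination inequality \cite{Har04}. Further estimates
concern the mode, the mean and the second moment of the proposal.

There is also a functional-analytic route to mixing bounds. Atchad\'e
\cite{Atc19} replaces $s$-conductance by an approximate spectral gap, which
gives geometric decay of variance up to an additive remainder. Recently,
Andrieu and Power \cite{AP26} showed how a chain that dominates a smoothing
kernel inherits a Poincar\'e inequality from its target, with no use of
isoperimetry. They apply this to random walk Metropolis and to chains that
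dominate a ball walk. To follow this route for DART, one has to find a
smoothing kernel underneath a transition whose proposal and acceptance
probability are both implicit.

\subsection*{Our Contributions}

We show that a plain Gaussian kernel will do. The density of an accepted
move is a minimum of two terms, and each is increasing in the proposal
density. A \emph{lower} bound on the proposal density is therefore all that
is needed, and convexity of $g$ provides one in two lines
(Lemma~\ref{lem:proposal}). Used in the forward and in the reverse
direction, it gives a Gaussian minorant of the transition
(Lemma~\ref{lem:minorant}). Used a third time, it gives a warm start for
the root chain. No ratio of normalisation constants is ever estimated.

This leads to a complete proof of \cite[Theorem~3.4]{KS26}, whose
ingredients compare with the original ones as follows.
\begin{center}\small
\begin{tabular}{lll}
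\toprule
 & Proof in \cite{KS26} & Present proof\\
\midrule
Convergence & $s$-conductance, isoperimetry & Poincar\'e inequality\\
Overlap of proposals & Pinsker's and Harg\'e's inequalities & not needed\\
Acceptance step & Harg\'e, Stein identity, mode and moment bounds & Taylor's inequality\\
Root chain warmness & mode bound, estimate from \cite{DCWY19} & the same inequality\\
Tails of $\Pi$ & quoted concentration bound & a change of variables\\
\bottomrule
\end{tabular}
\end{center}

The step from the minorant to a mixing bound (Lemma~\ref{lem:general})
adapts the smoothing argument of \cite[Theorem~2]{AP26} and discards the
tails as in \cite{Atc19}. We prove the version we need in full. The
division of the proof into an idealised chain and a perturbation of it is
retained from \cite{KS26}.

Section~\ref{sec:prelim} collects notation and background,
Section~\ref{sec:dart} describes DART and states the theorem, and
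Section~\ref{sec:proofs} proves it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\norm{\cdot}$, and $\mathbb{B}(x,R)$ is a closed
ball. The density of the standard Gaussian measure $\mc{N}(0,\I)$ on $\R^d$
is $\phi$. For Borel measures, $\nu\ge\nu'$ means $\nu(A)\ge\nu'(A)$ for
every Borel set $A$. For probability measures,
$\tv{\nu-\nu'}:=\sup_A|\nu(A)-\nu'(A)|$, and this quantity bounds
$|\int u\dd\nu-\int u\dd\nu'|$ whenever $0\le u\le1$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not
depend on the problem parameters. Remark~\ref{rmk:constants} makes this
precise.

\subsection{Markov Chains and Metropolis--Hastings}

A chain with transition measures $\{\mc{T}_x\}_{x\in\R^d}$ maps a law $\nu$
to $T\nu:=\int\mc{T}_x\dd\nu(x)$. The map $T$ does not increase total
variation distances. The chain is \emph{$\Pi$-reversible} if the measure
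$\Pi(\mathrm{d}x)\,\mc{T}_x(\mathrm{d}y)$ is symmetric in $(x,y)$. In that
case $T\Pi=\Pi$, and if $\nu$ has density $u$ with respect to $\Pi$, then
$T\nu$ has density $x\mapsto\int u\dd\mc{T}_x$.

Proposing $y\sim\mc{P}_x$ and accepting it with probability $\alpha(x,y)$
gives the transition measures
\begin{equation}\label{eq:kernel}
  \mc{T}_x(A)=\int\Big(\alpha(x,y)\mathbf{1}_A(y)
     +\big(1-\alpha(x,y)\big)\mathbf{1}_A(x)\Big)\dd\mc{P}_x(y).
\end{equation}
If each $\mc{P}_x$ has a positive density $p_x$, the Metropolis--Hastings
choice $\alpha(x,y)=\min\{1,\pi(y)p_y(x)/(\pi(x)p_x(y))\}$ makes this chain
$\Pi$-reversible.

\subsection{Mixing Times and the Poincar\'e Inequality}

\begin{definition}[Mixing Time and Warmness]
For an initial law $\mu$ and $\delta>0$, set
$t_\delta(\mu):=\inf\{k\in\mathbb{N}:\tv{T^k\mu-\Pi}<\delta\}$.
Given $\beta\ge1$, we call $\mu$ \emph{$\beta$-warm} with respect to a
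probability measure $\nu$ if it has a density with respect to $\nu$ that is
bounded by $\beta$.
\end{definition}

The following standard form of the Brascamp--Lieb inequality
\cite[Theorem~4.1]{BL76} is the one result we quote.
Appendix~\ref{app:aux} recalls how it follows from the statement for smooth
functions on the whole space.

\begin{proposition}\label{prp:poincare}
Let $f$ be $\lambda$-strongly convex with Lipschitz gradient, let $\K$ be a
ball, and let $v\colon\R^d\to\R$ be bounded and Lipschitz. With
$\bar v:=\Pi(\K)^{-1}\int_\K v\dd\Pi$,
\[
  \int_\K(v-\bar v)^2\dd\Pi\le\frac1\lambda\int_\K\norm{\nabla v}^2\dd\Pi .
\]
\end{proposition}

\section{Localised Surrogate Transitions}\label{sec:dart}

We recall the construction from \cite{KS26}. Given a surrogate $g$, a
tempering parameter $\theta\in(0,1]$ and a localisation parameter
$\gamma>0$, let $\Pi_x$ be the probability measure with density
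\[
  \pi_x(y):=\frac{e^{-V_x(y)}}{N_x},\qquad
  V_x(y):=\theta g(y)+\frac\gamma2\norm{y-x}^2,\qquad
  N_x:=\int e^{-V_x(y)}\dd y .
\]
The Metropolis--Hastings acceptance probability for these proposals is
\begin{equation}\label{eq:alpha}
  \alpha(x,y):=\min\Big\{1,\frac{\pi(y)\,\pi_y(x)}{\pi(x)\,\pi_x(y)}\Big\}
  =\min\Big\{1,\frac{\pi(y)}{\pi(x)}\frac{N_x}{N_y}\,
     e^{\theta(g(y)-g(x))}\Big\}.
\end{equation}
The \emph{idealised chain} $\hat T$, with transition measures
$\hat{\mc{T}}_x$, is given by \eqref{eq:kernel} with this $\alpha$ and with
$\mc{P}_x=\Pi_x$. It is $\Pi$-reversible. The \emph{DART chain} $T$ uses
the same $\alpha$ but proposes from $\mc{P}_x=Q_x^n\mu_x$. Here $Q_x$ is a
\emph{root chain} that leaves $\Pi_x$ invariant and is run for $n$ steps
from an initial law $\mu_x$.

\subsection{The Mixing Time Guarantee}

The two conditions below, on the target and on the root chains, are
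Conditions~3.1 and~3.3 of \cite{KS26}.

\begin{condition}\label{cnd:target}
The potential $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f$
is $\lambda$-strongly convex with $\lambda>0$, that is,
$\ip{\nabla f(x)-\nabla f(y),x-y}\ge\lambda\norm{x-y}^2$ for all $x,y$.
Its minimiser is $x^\star$ and its condition number is $\kappa:=L/\lambda$.
\end{condition}

\begin{condition}\label{cnd:root}
The condition numbers of the potentials $V_x$ have a finite supremum
$\tilde\kappa$. For some exponents $\omega,\tilde\omega>0$, the implication
\[
  n\gtrsim d^{\omega}\tilde\kappa^{\tilde\omega}\log\frac{2\beta_x}{\varepsilon}
  \quad\Longrightarrow\quad
  \tv{Q_x^n\mu_x-\Pi_x}\le\varepsilon
\]
holds for all $x\in\R^d$, all $\varepsilon\in(0,1)$ and all $\mu_x$ that
have a continuous density and are $\beta_x$-warm with respect to $\Pi_x$.
\end{condition}

\begin{theorem}[{\cite[Theorem~3.4]{KS26}}]\label{thm:main}
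Assume Condition~\ref{cnd:target} and put
$\K:=\mathbb{B}(x^\star,3\sqrt{d/\lambda})$. Let $g$ be $m$-strongly convex
with $M$-Lipschitz gradient, where $\lambda\le m\le M\le L$, and suppose
that its minimiser $\hat x$ lies in $\K$. Let $\mu$ be $\beta$-warm with
respect to $\Pi$, and let $\delta\in(0,1)$ be such that
$\log(2\beta/\delta)\le d$. Assume further:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_{x\in\K}\norm{\nabla f(x)-\nabla g(x)}^2\lesssim L\max\{1,\kappa/d\}$;
\item $\theta=\frac12$ and $\gamma\asymp L\max\{\kappa,d\}$;
\item the root chains obey Condition~\ref{cnd:root}, start from
  $\mu_x=\mc{N}\big(x,(2(\gamma+\theta M))^{-1}\I\big)$, and have length
  $n\gtrsim d^{\omega}\big(d+\log(\kappa/\delta)\big)$.
\end{enumerate}
Then, for the DART chain,
\begin{equation}\label{eq:main}
  t_\delta(\mu)\lesssim\kappa\max\{\kappa,d\}\,\log\frac{2\beta}{\delta}.
\end{equation}
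\end{theorem}

The first half of the proof also gives the statement for exact proposals,
\cite[Corollary~3.5]{KS26}.

\begin{corollary}\label{cor:exact}
The idealised chain satisfies \eqref{eq:main} under the hypotheses of
Theorem~\ref{thm:main} with \textup{(iii)} omitted.
\end{corollary}

\begin{remark}\label{rmk:constants}
The constants hidden in (i), (ii) and Condition~\ref{cnd:root} may have any
fixed values. The constant in (iii) has to be large enough in terms of
these and $\tilde\omega$, as in \cite{KS26}. The constant in
\eqref{eq:main} depends only on those in (i) and (ii).
\end{remark}

\begin{remark}
The proof in \cite{KS26} passes to the lazy version of the chain, and takes
the constant in (ii) large enough for an acceptance rate of $7/8$ on $\K$.
Neither step is required here. Our proof covers the lazy version as well,
see Appendix~\ref{app:aux}.
\end{remark}

\section{Proofs}\label{sec:proofs}

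We begin with two lemmas that do not refer to DART.
Section~\ref{sec:surrogate} then bounds the proposal density from below,
Section~\ref{sec:accepted} derives the Gaussian minorant, and
Section~\ref{sec:main} concludes.

The first lemma says that a Gaussian minorant on a ball forces convergence,
up to the mass outside the ball. As in \cite{AP26}, we apply the Poincar\'e
inequality to a smoothed function and bound its gradient by
Cauchy--Schwarz. We compare the smoothed function with the \emph{next}
iterate of the density rather than the current one. This produces the exact
one-step loss of variance, familiar from \cite{Fil91}, and is the reason
that laziness plays no role.

\begin{lemma}\label{lem:general}
Assume Condition~\ref{cnd:target}. Let $\K$ be a ball and let $S$ be a
$\Pi$-reversible chain whose transition measures satisfy
\begin{equation}\label{eq:minorant}
  \mc{S}_x\ge c\,\mc{N}\big(a(x),\sigma^2\I\big)\qquad\text{for all }x\in\K,
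\end{equation}
where $c,\sigma>0$ and $a\colon\R^d\to\R^d$ is $\ell$-Lipschitz. If $\mu$
is $\beta$-warm with respect to $\Pi$, then for all $k\ge0$,
\[
  \tv{S^k\mu-\Pi}\le\frac\beta2\Big(e^{-k/(1+\tau)}+\Pi(\Kc)\Big)^{1/2},
  \qquad\text{where}\quad
  \tau:=\frac2c\Big(1+\frac{\ell^2}{\sigma^2\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Let $u_0:=\mathrm{d}\mu/\mathrm{d}\Pi$ and
$u_{k+1}(x):=\int u_k\dd\mc{S}_x$. Then $u_k$ is the density of $S^k\mu$
with respect to $\Pi$, and $0\le u_k\le\beta$. Write $\chi_k$ for the
variance of $u_k$ under $\Pi$. Fix $k$, and let
$D(x):=\int u_k^2\dd\mc{S}_x-u_{k+1}(x)^2$ be the variance of $u_k$ under
$\mc{S}_x$. Invariance of $\Pi$ gives
\begin{equation}\label{eq:loss}
  \int D\dd\Pi=\chi_k-\chi_{k+1}.
\end{equation}

Let $\xi\sim\mc{N}(0,\I)$ and $F(z):=\E\,u_k(z+\sigma\xi)$. For any
$t\in\R$, differentiating the Gaussian density and using $\E\,\xi=0$ gives
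$\sigma\nabla F(z)=\E\big[\xi\,(u_k(z+\sigma\xi)-t)\big]$. The component of
$\xi$ along any unit vector has variance one, so by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
  \max\big\{(F(z)-t)^2,\ \sigma^2\norm{\nabla F(z)}^2\big\}
  \le\E\big(u_k(z+\sigma\xi)-t\big)^2 .
\end{equation}
In particular $v:=F\circ a$ is Lipschitz, and it takes values in
$[0,\beta]$. For $x\in\K$, choose $z=a(x)$ and $t=u_{k+1}(x)$. By
\eqref{eq:minorant}, the right-hand side of \eqref{eq:cs} is then at most
$D(x)/c$. Hence, almost everywhere on $\K$,
\[
  (v-u_{k+1})^2\le\frac{D}{c}
  \qquad\text{and}\qquad
  \norm{\nabla v}^2\le\frac{\ell^2D}{c\,\sigma^2}.
\]

Set $s:=\beta^2\Pi(\Kc)$. Since $|u_{k+1}-\bar v|\le\beta$,
Proposition~\ref{prp:poincare} and \eqref{eq:loss} yield
\begin{align*}
  \chi_{k+1}\le\int(u_{k+1}-\bar v)^2\dd\Pi
  &\le2\int_\K(u_{k+1}-v)^2\dd\Pi+2\int_\K(v-\bar v)^2\dd\Pi+s\\
  &\le\tau\,(\chi_k-\chi_{k+1})+s .
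\end{align*}
This rearranges to $\chi_{k+1}-s\le\frac{\tau}{1+\tau}(\chi_k-s)$. As
$\chi_0\le\beta^2$, it follows that $\chi_k\le\beta^2e^{-k/(1+\tau)}+s$.
Finally,
$\tv{S^k\mu-\Pi}=\frac12\int|u_k-1|\dd\Pi\le\frac12\sqrt{\chi_k}$.
\end{proof}

The second lemma is a standard dilation estimate. It will control both the
mass outside $\K$ and the error of the root chains.

\begin{lemma}\label{lem:tails}
Under Condition~\ref{cnd:target}, and with
$\K=\mathbb{B}(x^\star,3\sqrt{d/\lambda})$,
\[
  \int e^{\frac49\lambda\norm{x-x^\star}^2}\dd\Pi(x)\le3^d
  \qquad\text{and}\qquad\Pi(\Kc)\le e^{-2d}.
\]
\end{lemma}

\begin{proof}
We may take $x^\star=0$. Integrating
$\ip{\nabla f(tx),x}\ge\lambda t\norm{x}^2$ over $t\in[\frac13,1]$ gives
$f(x)-f(x/3)\ge\frac49\lambda\norm{x}^2$. Therefore
\[
  \int e^{\frac49\lambda\norm{x}^2-f(x)}\dd x\le\int e^{-f(x/3)}\dd x
  =3^d\int e^{-f(x)}\dd x .
\]
Markov's inequality now gives $\Pi(\Kc)\le3^de^{-4d}\le e^{-2d}$.
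\end{proof}

\subsection{A Lower Bound for Localised Surrogate Densities}\label{sec:surrogate}

From here on we work under the hypotheses of Theorem~\ref{thm:main}. The
change of variables $x\mapsto\sqrt\gamma\,(x-x^\star)$ divides
$\lambda,m,M,L,\gamma$ and $\norm{\nabla f-\nabla g}^2$ by $\gamma$, and
carries $\K$, $\Pi_x$ and $\mu_x$ to their counterparts for the new
parameters. It preserves acceptance probabilities, condition numbers,
warmness and total variation distances. We may thus assume
\[
  \gamma=1\qquad\text{and}\qquad x^\star=0 .
\]
Hypothesis (ii) now reads $L\asymp1/\max\{\kappa,d\}$. Together with (i),
this gives
\begin{equation}\label{eq:scales}
  M\le L\lesssim\frac1d,\qquad
  \sup_{\K}\norm{\nabla f-\nabla g}^2\lesssim\frac1d,\qquad
  \frac1\lambda=\frac\kappa L\asymp\kappa\max\{\kappa,d\}.
\end{equation}
Put $b_x:=\frac12\nabla g(x)$, so that
$\norm{b_x}\le\frac L2\norm{x-\hat x}$. Since
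$L^2=\lambda\kappa L\lesssim\lambda$ and $\lambda\norm{\hat x}^2\le9d$,
\begin{equation}\label{eq:drift}
  \norm{b_x}^2\lesssim d+\lambda\norm{x}^2\quad\text{on }\R^d,
  \qquad\text{and so}\qquad
  \norm{b_x}^2\lesssim d\quad\text{on }\K .
\end{equation}

\begin{lemma}\label{lem:proposal}
For all $x,h\in\R^d$,
\begin{equation}\label{eq:proposal}
  \pi_x(x+h)\ge\phi(h+b_x)\,e^{-\frac M4\norm{h}^2}.
\end{equation}
Consequently, $\mu_x=\mc{N}(x,(2+M)^{-1}\I)$ is $\beta_x$-warm with respect
to $\Pi_x$ for $\beta_x:=(2+M)^{d/2}e^{\norm{b_x}^2}$.
\end{lemma}

\begin{proof}
The remainder $R(h):=\frac12\big(g(x+h)-g(x)-\ip{\nabla g(x),h}\big)$ lies
in $[0,\frac M4\norm{h}^2]$, because $g$ is convex with $M$-Lipschitz
gradient. Completing the square in $V_x$ gives
\[
  \pi_x(x+h)=\frac{\phi(h+b_x)\,e^{-R(h)}}{\int\phi(h'+b_x)\,e^{-R(h')}\dd h'} .
\]
The denominator is at most one, which proves \eqref{eq:proposal}. The ratio
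of the densities of $\mu_x$ and $\Pi_x$ at $x+h$ is therefore at most
\[
  (2+M)^{d/2}\exp\Big(-\big(1+\tfrac M2\big)\norm{h}^2
     +\tfrac12\norm{h+b_x}^2+\tfrac M4\norm{h}^2\Big)\le\beta_x,
\]
where we used $\frac12\norm{h+b_x}^2\le\norm{h}^2+\norm{b_x}^2$.
\end{proof}

Bounding a localised density by the Gaussian obtained from a tangent plane
is familiar from rejection sampling for restricted Gaussian oracles
\cite{LST21}. Zanella \cite{Zan20} observed that linearising a proposal
weighted by the square root of the target, which is the case
$\theta=\frac12$ and $g=f$, gives the MALA proposal.

\subsection{Bounding the Density of Accepted Moves}\label{sec:accepted}

We apply \eqref{eq:proposal} to a move and to its reverse. Because
$\theta=\frac12$, reversing the move contributes $\ip{\nabla g(x),h}$ to
the exponent. This cancels the first-order change in $f$, up to the error
allowed by (i).

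\begin{lemma}\label{lem:minorant}
There are $c\gtrsim1$ and $\sigma\asymp1$ such that
$\hat{\mc{T}}_x\ge c\,\mc{N}(x-b_x,\sigma^2\I)$ for all $x\in\K$.
\end{lemma}

\begin{proof}
Fix $x\in\K$. By \eqref{eq:kernel} and \eqref{eq:alpha}, $\hat{\mc{T}}_x$
dominates the measure with density
\[
  q(y):=\alpha(x,y)\,\pi_x(y)
  =\min\big\{\pi_x(y),\ e^{f(x)-f(y)}\,\pi_y(x)\big\}.
\]
For $y\in\R^d$, write $h:=y-x$, $w:=h+b_x$ and $r:=b_y-b_x$. Using
\eqref{eq:proposal} at $x$ and at $y$, and the bound
$f(y)-f(x)\le\ip{\nabla f(x),h}+\frac L2\norm{h}^2$, we get
\begin{equation}\label{eq:q}
  q(y)\ge e^{-L\norm{h}^2}
  \min\big\{\phi(w),\ e^{-\ip{\nabla f(x),h}}\,\phi(h-b_y)\big\}.
\end{equation}
Since $2b_x=\nabla g(x)$, expanding $\norm{h-b_x-r}^2$ shows that the
second entry of the minimum equals $\phi(w)\,e^{-\Delta}$, where
\[
  \Delta:=\ip{\nabla f(x)-\nabla g(x),h}+\ip{b_x-h,r}+\tfrac12\norm{r}^2 .
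\]
By \eqref{eq:scales} and \eqref{eq:drift}, we have
$\norm{\nabla f(x)-\nabla g(x)}\lesssim1/\sqrt d$,
$\norm{r}\le\frac M2\norm{h}\lesssim\norm{h}/d$ and
$\norm{b_x}\lesssim\sqrt d$. Hence
\[
  L\norm{h}^2+|\Delta|
  \lesssim\frac{\norm{h}}{\sqrt d}+\frac{\norm{h}^2}{d}
  \lesssim1+\frac{\norm{h}^2}{d}
  \lesssim1+\frac{\norm{w}^2}{d},
\]
the last step because $\norm{h}^2\le2\norm{w}^2+2\norm{b_x}^2$. So there is
a constant $C>0$ for which \eqref{eq:q} gives
\[
  q(y)\ge e^{-C-C\norm{w}^2/d}\,\phi(w)
  =e^{-C}\sigma^{d}\cdot\sigma^{-d}\phi(w/\sigma),
  \qquad\sigma:=(1+2C/d)^{-1/2}.
\]
As a function of $y$, the factor $\sigma^{-d}\phi(w/\sigma)$ is the density
of $\mc{N}(x-b_x,\sigma^2\I)$. Since $\sigma^d\ge e^{-C}$, the claim holds
with $c=e^{-2C}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first treat the idealised chain. By Lemma~\ref{lem:minorant},
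Lemma~\ref{lem:general} applies to $S=\hat T$ with $a(x)=x-b_x$ and
$\ell=1+M/2\lesssim1$. By \eqref{eq:scales},
$1+\tau\lesssim1+1/\lambda\lesssim\kappa\max\{\kappa,d\}$, and so
\begin{equation}\label{eq:kdelta}
  k_\delta:=\Big\lceil2(1+\tau)\log\frac{2\beta}{\delta}\Big\rceil
  \lesssim\kappa\max\{\kappa,d\}\log\frac{2\beta}{\delta}.
\end{equation}
For $k\ge k_\delta$ we have $e^{-k/(1+\tau)}\le\delta^2/(4\beta^2)$.
Lemma~\ref{lem:tails} and $\log(2\beta/\delta)\le d$ give the same bound
for $\Pi(\Kc)$. Therefore
\begin{equation}\label{eq:ideal}
  \tv{\hat T^k\mu-\Pi}\le\frac{\sqrt2}{4}\,\delta<\frac\delta2
  \qquad\text{for all }k\ge k_\delta .
\end{equation}
Hypothesis (iii) has not been used, so this proves
Corollary~\ref{cor:exact}.

Next we bound the error of the root chains, allowing it to grow with
$\norm{x}$. Define
\[
  \Lambda:=\log\frac{2\beta k_\delta\,3^d}{\delta},\qquad
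  \varepsilon(x):=\exp\big(\tfrac49\lambda\norm{x}^2-\Lambda\big).
\]
Lemma~\ref{lem:tails} gives
$\int\varepsilon\dd\Pi\le\delta/(2\beta k_\delta)$. From
$\log(2\beta/\delta)\le d$ and \eqref{eq:kdelta} we get
$k_\delta\lesssim\kappa^2d^2$, and hence $\Lambda\lesssim d+\log\kappa$.
We claim that
\begin{equation}\label{eq:onestep}
  \tv{\mc{T}_x-\hat{\mc{T}}_x}\le\tv{Q_x^n\mu_x-\Pi_x}\le\varepsilon(x)
  \qquad\text{for all }x\in\R^d .
\end{equation}
The first inequality holds because the integrand in \eqref{eq:kernel} takes
values in $[0,1]$ and is the same for both chains. The second is trivial if
$\varepsilon(x)\ge1$. Otherwise $\lambda\norm{x}^2<\frac94\Lambda$, and
Lemma~\ref{lem:proposal} with \eqref{eq:scales} and \eqref{eq:drift} gives
\[
  \log\frac{2\beta_x}{\varepsilon(x)}
  \lesssim d+\lambda\norm{x}^2+\Lambda
  \lesssim d+\log\frac\kappa\delta .
\]
Also $\tilde\kappa\le1+M/2\lesssim1$. By (iii), $n$ is thus large enough
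for Condition~\ref{cnd:root} to apply with tolerance $\varepsilon(x)$,
which proves \eqref{eq:onestep}.

It remains to add up these errors. Let $\nu_k:=\hat T^k\mu$. Since
$\mu\le\beta\Pi$ and $\hat T\Pi=\Pi$, we have $\nu_k\le\beta\Pi$. By
\eqref{eq:onestep},
\begin{align*}
  \tv{T^{k+1}\mu-\nu_{k+1}}
  &\le\tv{T(T^k\mu)-T\nu_k}+\tv{T\nu_k-\hat T\nu_k}\\
  &\le\tv{T^k\mu-\nu_k}+\int\varepsilon\dd\nu_k
   \le\tv{T^k\mu-\nu_k}+\frac{\delta}{2k_\delta}.
\end{align*}
After $k_\delta$ steps the laws of the two chains are therefore within
$\delta/2$ of each other. With \eqref{eq:ideal}, this gives
$\tv{T^{k_\delta}\mu-\Pi}<\delta$. Hence $t_\delta(\mu)\le k_\delta$, and
\eqref{eq:main} follows from \eqref{eq:kdelta}.\qed

\appendix
\section{Technical Auxiliary Remarks}\label{app:aux}

\paragraph{The Poincar\'e inequality on a ball.}
By \cite[Theorem~4.1]{BL76}, if $U\in C^2(\R^d)$ is $\lambda$-strongly
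convex, $\nu$ is the probability measure with density proportional to
$e^{-U}$, and $v\in C^1(\R^d)$ is bounded, then
$\mathrm{Var}_\nu(v)\le\lambda^{-1}\int\norm{\nabla v}^2\dd\nu$.
Convolution with an even mollifier extends this to $\lambda$-strongly
convex $U$ with Lipschitz gradient and to bounded Lipschitz $v$. Indeed,
the mollified potentials remain $\lambda$-strongly convex and converge
uniformly, while the mollified functions and their gradients converge
boundedly almost everywhere. Now take
$U=f+j\operatorname{dist}(\cdot,\K)^2$ and let $j\to\infty$. Then $e^{-U}$
decreases to $e^{-f}\mathbf{1}_\K$, and dominated convergence gives
Proposition~\ref{prp:poincare}.

\paragraph{Lazy chains.}
Replace $\mc{T}_x$ and $\hat{\mc{T}}_x$ by their averages with the Dirac
measure at $x$. The idealised chain stays $\Pi$-reversible,
Lemma~\ref{lem:minorant} holds with $c/2$ in place of $c$, and the
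left-hand side of \eqref{eq:onestep} is halved. The argument of
Section~\ref{sec:main} therefore proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:exact} for the lazy chains too.

\end{document}
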